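# BASE FIELD DEPENDENCE OF THE SPECTRAL NORM OF GAUSSIAN TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral norm of a real tensor of order $d\ge3$ may increase when complex vectors are allowed. We determine how often this happens for a real standard Gaussian tensor of fixed order $d\geq 3$ and large dimension $n$. For a cubical tensor with independent entries, the real and complex norms *differ* with probability of order $n^{1-d/2}$. For a symmetric tensor, they *agree* with probability of order $n^{-1/4}$, and their ratio typically exceeds one by a constant multiple of $(\log n)/n$. Both results extend to partially symmetric Gaussian tensors whose dimensions are proportional to their degrees. With exactly two symmetric blocks, both outcomes have probability bounded away from zero.

## 1. Introduction

A real matrix has the same spectral norm over $\mathbb R$ as over $\mathbb C$. For a real $d$-tensor $A$ and $\mathbb F=\mathbb R$ or $\mathbb C$, put
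$$\|A\|_{\sigma,\mathbb F}:=\max\{|\langle A,x_1\otimes\cdots\otimes x_d\rangle| : x_1,\dots,x_d\text{ unit vectors over }\mathbb F\}.$$
The two norms agree exactly when $A$ has a best complex rank-one approximation that is real. Friedland and Lim [9] exhibit a real $2\times2\times2$ tensor for which their ratio is $\sqrt2$. We ask whether dependence on the base field is the exception or the rule.

The answer depends on the symmetry of the tensor. Fix $d=d_1+\cdots+d_l\ge3$ with all $d_i\ge1$. Let $A$ be a standard Gaussian element, with respect to the Hilbert–Schmidt norm, of
$$\mathcal T=\mathsf S^{d_1}(\mathbb R^{n_1})\otimes\cdots\otimes\mathsf S^{d_l}(\mathbb R^{n_l}),\qquad n_i=d_in/d. \tag{1}$$
We let $n\to\infty$ through values for which the $n_i$ are integers. The case $l=1$ gives symmetric tensors, and $l=d$ gives cubical tensors with independent entries. We prove:

(i) If $l=1$, the two norms agree with probability of order $n^{-1/4}$.

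(ii) If $l=2$, they agree with probability bounded away from $0$ and $1$.

(iii) If $l\ge3$, they differ with probability of order $n^{1-l/2}$.

We also find the size of the gap. Let $m$ be the solution greater than $d-1$ of
$$\log m=\frac{(m-1)(m+d-1)}{dm}. \tag{2}$$
For $d=3$ we have $m\approx2.817$. Writing $O_P$ for a bound in probability, we show that
$$\frac{\|A\|_{\sigma,\mathbb C}}{\|A\|_{\sigma,\mathbb R}}=\begin{cases}1+\dfrac{\log n}{4n\log m}+O_P(1/n),&l=1,\\[2mm] 1+O_P(1/n),&l\ge2.\end{cases} \tag{3}$$

The proof shows that, with overwhelming probability, a complex maximizer is either real or nearly isotropic, meaning that its factors satisfy $z^{\mathsf T}z\approx0$. The two kinds of points reach the same height to leading order. A logarithmic correction decides between them, and it depends on $l$ only for the second kind.

The real norm of a real Gaussian symmetric tensor is, up to scaling and a choice of sign, the ground state energy of the pure spherical spin glass. Its leading term was obtained by Auffinger, Ben Arous and Černý [1], and again by Subag [11] through a second moment calculation. Subag and Zeitouni [12] found the logarithmic correction and the limit law. For independent entries, Dartois and McKenna [7] bounded the real norm of a real tensor and the complex norm of a *complex* tensor by the same leading term; see also [8]. Bates and Sohn [5] proved the matching real lower bound. Kent-Dobias and Kurchan [10] study a different complexification, counting stationary points on the noncompact quadric $z^{\mathsf T}z=n$. We know of no earlier determination of the complex norm of a *real* Gaussian tensor, even to leading order, or of the probability that its two norms agree.

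Like [1, 7, 11], we use the Kac–Rice formula. Like [7], we control Hessians with the results of [4]. Our main new tool is an elementary inequality for any number of critical points of a tensor. It takes the place of the two-point estimate in [11, Lemma 7]. We do not treat dimensions other than those in (1), and the corresponding question for the nuclear norm is left open.

**1.1. Outline.** Section 2 fixes notation, and Section 3 proves the inequality for critical points. Sections 4 and 5 estimate the two factors in the Kac–Rice formula. In Section 6 we locate the maximizers. We prove (3) in Section 7 and (i)–(iii) in Section 8.

## 2. Spectral norm and critical points

Throughout, $n$ is large and $c,C>0$ depend only on $d_1,\dots,d_l$. We write $a\asymp b$ if $cb\le a\le Cb$. The symbol $\varepsilon_n$ denotes any quantity bounded by $Ce^{-c\log^2n}$. The standard bilinear form is $(\cdot,\cdot)$, and $\langle x,y\rangle=(x,\bar y)$.

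Let $\mathbb F_1=\mathbb R$ and $\mathbb F_2=\mathbb C$. For $\beta=1,2$, let $P_\beta$ be the product of the projective spaces of $\mathbb F_\beta^{n_1},\dots,\mathbb F_\beta^{n_l}$, so that $P_1\subset P_2$. We represent points by tuples $z=(z_1,\dots,z_l)$ of unit vectors.

The letter $i$ indexes the $l$ blocks, while $p,q$ index the $d$ tensor slots. A slot inherits the data of its block, so $z_p=z_i$ if $p$ lies in block $i$. Put
$$z^\otimes=\bigotimes_pz_p,\qquad z^{\setminus p}=\bigotimes_{q\ne p}z_q,\qquad f(z)=(A,z^\otimes).$$
Banach's theorem [3], applied to each block, gives
$$M_\beta:=\|A\|_{\sigma,\mathbb F_\beta}=\max_{P_\beta}|f|.$$

We say that $z$ is *critical* for a tensor $T$, with *value* $u$, if the contraction $(T,z^{\setminus p})$ equals $u\bar z_p$ for every $p$. For $T=A$ and $u\neq0$, these are the critical points of $|f|$, and $u=f(z)$.

Give the tangent space $z^\perp=\bigoplus_iz_i^\perp$ of $P_\beta$ the metric $\sum_id_i\|v_i\|^2$. The *jet*
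$$J_z=(f(z),df|_{z^\perp})$$
then consists of $n-l+1$ orthonormal linear functionals of $A$. At a critical point with value $u=|u|e^{\mathrm i\theta}\neq0$, the Hessian of $|f|$ is $-H_z$, where
$$H_z=|u|I-X_z.$$
Here $X_z$ is the real symmetric operator on $z^\perp$ with quadratic form $\operatorname{Re}\big(e^{-\mathrm i\theta}d^2f_z(v,v)\big)$.

Let $\varrho$ be the semicircle law on $[-2,2]$, and let $\Phi(\tau)=\int\log(\tau-y)\,d\varrho(y)$. For $t>2\sqrt{(d-1)/d}$, define
$$\Theta(t)=\frac{1+\log(d-1)-t^2}{2}+\Phi\Big(t\sqrt{\tfrac d{d-1}}\Big),\qquad g_t(\nu)=\log\nu-t^2\frac{\nu-1}{\nu+d-1}.$$
The function $\Theta$ is the complexity function of [1].

**Lemma 2.1.** *The function $\Theta$ is decreasing and concave and has a unique zero $E$. Equation (2) has a unique solution $m>d-1$, and $\kappa:=-\Theta'(E)$ satisfies $\kappa E=\log m$. If $t\ge E$, then $g_t(\nu)\ge2\Theta(t)$ for all $\nu\ge1$, with strict inequality for $1<\nu\le d-1$.*

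*Proof.* The derivative $g_t'(\nu)$ has the sign of $(\nu+d-1)^2-dt^2\nu$. The larger root $m(t)$ of this quadratic increases from $d-1$ to infinity with $t$. The identity $\Phi(y+1/y)=\log y+1/(2y^2)$, used with $y^2=m(t)/(d-1)$, gives
$$2\Theta(t)=g_t(m(t)),\qquad \Theta'(t)=-t\,\frac{m(t)-1}{m(t)+d-1}.$$
Thus $\Theta'$ is negative and decreasing. At the left endpoint, $\Theta$ tends to $\frac12\log(d-1)-\frac{d-2}d>0$, so it has a unique zero. The equation $\Theta(E)=0$ is (2) for $m=m(E)$, and it gives $\kappa E=\log m$.

On $[1,\infty)$, the function $g_t$ increases up to the smaller root if that root exceeds $1$. It then decreases until $m(t)$ and increases afterwards. Since $g_t(1)=0\ge2\Theta(t)$ for $t\geq E$, the last assertion follows. $\square$

We measure heights on the scale $L(s)=E\sqrt n+s/\sqrt n$, and put
$$\lambda_1(s)=n^{-1/2}e^{-\kappa s},\qquad \lambda_2(s)=n^{-l/2}e^{-2\kappa s},$$
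$$s_0=-\frac{\log n}{\kappa},\qquad s_1=-\frac{\log n}{2\kappa},\qquad s_2=-\frac{l\log n}{4\kappa},\qquad s_*=\max(s_1,s_2).$$
Thus $\lambda_\beta(s_\beta)=1$.

By the usual net argument, we may fix $C_0$ so that $\mathbb P(M_2>(C_0-4E)\sqrt n)\le e^{-n}$. Let $\mathcal B$ be the event $M_2\le C_0\sqrt n$. On $\mathcal B$, all derivatives of $f$ at unit vectors have operator norm $O(\sqrt n)$. A value $u$ is *high* if
$$L(s_0-1)\le|u|\le C_0\sqrt n,$$
and a critical point is high if its value is high.

With $\sigma^2=n(d-1)/d$, define for high $u\in\mathbb F_\beta$
$$\phi_\beta(u)=\Big(\frac\beta{2\pi}\Big)^{\beta(n-l+1)/2}e^{-\beta|u|^2/2},\qquad \Lambda_\beta(u)=\sigma^{\beta(n-l)}e^{\beta n\Phi(|u|/\sigma)},$$
$$\iota_\beta(du)=\operatorname{vol}(P_\beta)\,\phi_\beta(u)\Lambda_\beta(u)\,du.$$
The first quantity is the standard Gaussian density on $\mathbb F_\beta^{n-l+1}$ at $(u,0)$. The second will be the typical size of $\det H_z$.

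**Lemma 2.2.** *In the variable $s$ defined by $|u|=L(s)$, the density of $\iota_\beta$ is of order $\lambda_\beta(0)e^{\beta n\Theta(E+s/n)}$. It is at most $C\lambda_\beta(s)$, and it is of order $\lambda_\beta(s)$ for $s_0\le s\le2$.*

*Proof.* The real and complex projective spaces of dimension $N-1$ have standard volumes $\pi^{N/2}/\Gamma(N/2)$ and $\pi^{N-1}/\Gamma(N)$. In our metric, Stirling's formula gives
$$\operatorname{vol}(P_\beta)\asymp n^{-(\beta-1)l/2}\Big(\frac{2\pi ed}{\beta n}\Big)^{\beta(n-l)/2}.$$
Hence $\iota_\beta(du)\asymp n^{-(\beta-1)l/2}e^{\beta n\Theta(|u|/\sqrt n)}du$. The image of $du$ is of order $n^{-1/2}ds$ for $\beta=1$ and of order $ds$ for $\beta=2$. The remaining claims follow from concavity and Taylor's formula at $E$. $\square$

## 3. A Bessel inequality for critical points

Let $x^1,\dots,x^k\in P_2$. Let $R_p$ be the Hermitian Gram matrix of the vectors $x^j_p$, and let $S_p$ be that of the tensors $(x^j)^{\setminus p}$.

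Apply the Gram–Schmidt process, without normalization, to these two sequences. Call the resulting residuals $y_{jp}$ and $D_{jp}$, and their norms $a_{jp}$ and $b_{jp}$. Then
$$\det R_p=\prod_ja_{jp}^2,\qquad \det S_p=\prod_jb_{jp}^2.$$
For $q\ne p$, the vector $y_{jq}$ is orthogonal to all earlier points in slot $q$. So the Hermitian contraction of $D_{jp}$ with $y_{jq}$ is
$$a_{jq}^2\bigotimes_{q'\ne p,q}x^j_{q'}. \tag{4}$$
By Cauchy–Schwarz,
$$b_{jp}\ge a_{jq}\qquad(p\ne q). \tag{5}$$

**Lemma 3.1.** *Suppose every $R_p$ is nonsingular, and put $\mu_j=\prod_p(b_{jp}/a_{jp})^{2/d}$. There are numbers $\nu_j\in[1,\mu_j]$ such that every tensor $T$ for which $x^1,\dots,x^k$ are critical, with values $u_1,\dots,u_k$, satisfies*
$$\|T\|^2\ge\sum_{j=1}^k\frac{d\,|u_j|^2}{\nu_j+d-1}. \tag{6}$$
*If $k\ge2$, then*
$$\nu_2\le d-1,\qquad \mu_2^d\ge\prod_p\big(1+|\langle x^1_p,x^2_p\rangle|^2\big). \tag{7}$$
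*Moreover, for all $p,q$,*
$$\det R_q\ge\det S_p\prod_j\mu_j^{-d}. \tag{8}$$

*Proof.* Let $G_{jp}$ be the tensor with $y_{jp}/a_{jp}^2$ in slot $p$ and $D_{jp}$ in the other slots. The contraction $(T,D_{jp})$ is $u_j\bar x^j_p$ plus a combination of the $\bar x^h_p$ with $h<j$. Hence $(T,G_{jp})=u_j$. By (4),
$$\|G_{jp}\|^2=b_{jp}^2/a_{jp}^2=:1+\zeta_{jp},\qquad \langle G_{jp},G_{jq}\rangle=1\quad(p\ne q).$$

Let $h<j$, and consider a product tensor that agrees with $x^h$ outside one slot $q$. It is orthogonal to $G_{jp}$: use the factor $D_{jp}$ if $q=p$, and the factor $y_{jp}$ otherwise. Consequently the tensors $G_{jp}$ with different $j$ are orthogonal.

Choose a probability vector $\alpha$ that minimizes $\sum_p\alpha_p^2\zeta_{jp}$, and set
$$G_j=\sum_p\alpha_pG_{jp},\qquad \nu_j=1+d\max\Big(0,\sum_p\alpha_p^2\zeta_{jp}\Big).$$
Then $(T,G_j)=u_j$ and $\|G_j\|^2\le(\nu_j+d-1)/d$. Bessel's inequality gives (6).

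Multiplying (5) around a cycle of the slots gives $\mu_j\ge1$. If some $\zeta_{jp}\le0$, then $\nu_j=1$. Otherwise $\nu_j-1$ is the harmonic mean of the $\zeta_{jp}$, and
$$\nu_j\le1+\prod_p\zeta_{jp}^{1/d}\le\prod_p(1+\zeta_{jp})^{1/d}=\mu_j.$$

For (7), put $\rho_p=|\langle x^1_p,x^2_p\rangle|$, $e_p=a_{2p}^2=1-\rho_p^2$ and $\Sigma=\sum_pe_p$. Then
$$b_{2p}^2=1-\prod_{q\ne p}\rho_q^2\le\Sigma-e_p.$$
The choice $\alpha_p=e_p/\Sigma$ gives
$$\sum_p\alpha_p^2\zeta_{2p}\le1-2\sum_pe_p^2/\Sigma^2\le1-2/d,$$
so $\nu_2\le d-1$. With slots numbered cyclically, and since $d\geq3$, we also have
$$b_{2p}^2\ge1-\rho_{p+1}^2\rho_{p+2}^2\ge\sqrt{(1-\rho_{p+1}^4)(1-\rho_{p+2}^4)}.$$
Taking the product over $p$ proves the second inequality in (7).

Finally, since $d\ge3$, there is a bijection without fixed points from the slots other than $p$ to the slots other than $q$. By (5), $\mu_j^{d/2}\ge b_{jp}/a_{jq}$. Squaring and multiplying over $j$ gives (8). $\square$

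## 4. Joint density of jets

A *configuration* consists of one or two points, each assigned a type $\beta$ and lying in $P_\beta$. Its *list* $x^1,\dots,x^k$, where $k\le4$, consists of these points together with the conjugates of those of type 2. If values are prescribed at the points, the conjugate points receive the conjugate values.

Let $r$ be the largest modulus of an off-diagonal entry of any $R_i$, with $r=0$ if $k=1$. The configuration is *admissible* if $\det S_i\ge n^{-5}$ for some $i$.

The span $V_i$ of $x_i^1,\dots,x_i^k$ is closed under conjugation, so $V_i^\perp$ has a real orthonormal basis. For each vector of this basis, the normalized derivatives of $f$ in that direction at $x^1,\dots,x^k$ have Gram matrix $S_i$. These groups of functionals are mutually orthogonal. They are also orthogonal to the remaining jet functionals, which involve only the spaces $V_i$. Denote the Gram matrix of the remaining functionals by $\Gamma$; its size is bounded.

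**Lemma 4.1.** *Almost surely, every admissible configuration of critical points has all $R_i$ nonsingular.*

*Proof.* Admissibility implies that for each $j$ some $b_{jp}$ is nonzero. If the number of nonzero $a_{jq}$ is zero, one, or at least two, then by (5) the number of nonzero $b_{jp}$ is at least $1$, $d-1$, or $d$, respectively. Hence, if some $R_i$ is singular,
$$\sum_in_i\operatorname{rank}S_i\ge\sum_in_i\operatorname{rank}R_i+n/d.$$
Configurations with given ranks form a semialgebraic set of real dimension at most $\sum_in_i\operatorname{rank}R_i+O(1)$. Criticality imposes at least $\sum_i(n_i-k)\operatorname{rank}S_i$ independent real linear conditions on $A$. The exceptional tensors therefore form a set of dimension less than $\dim\mathcal T$. $\square$

Suppose now that all $R_i$ are nonsingular. Use $x_i^1,\dots,x_i^k$ as a basis of $V_i$. The value of $f$ at $x^j$, and its derivatives there along $x_i^h$ for $h\ne j$, are coefficients of monomials in these coordinates. Since $d\ge3$, the monomials are all distinct. The changes of basis and their inverses have norms at most $C\prod_i(\det R_i)^{-C}$, so
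$$\det\Gamma\ge c\prod_i(\det R_i)^C. \tag{9}$$
In particular, the jets have a joint density.

Prescribe high values $u_z$ at the points $z$ of the configuration. Let $\omega$ be the joint density at $J_z=(u_z,0)$, divided by $\prod_z\phi_\beta(u_z)$. Let $T_0\in\mathcal T$ be the tensor of least norm with these jets. The Gaussian density formula reads
$$\omega=(\det\Gamma)^{-1/2}\prod_i(\det S_i)^{-(n_i-k)/2}\exp\Big(\tfrac12\sum_{j=1}^k|u_j|^2-\tfrac12\|T_0\|^2\Big). \tag{10}$$

Write $\operatorname{Av}$ for the average over configurations of given types whose vectors are independent and uniform on their spheres. For a nonnegative measurable function $Q$ of $A$ and the configuration, the Kac–Rice formula is
$$\mathbb E\sum Q=\int\operatorname{Av}\Big[\omega\;\mathbb E\Big(Q\prod_z\frac{|\det H_z|}{\Lambda_\beta(u_z)}\ \Big|\ J_z=(u_z,0)\text{ for all }z\Big)\Big]\prod_z\iota_\beta(du_z). \tag{11}$$
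The sum runs over configurations of high critical points with all $R_i$ nonsingular. See [2, Chapter 6]. Here the jets are surjective linear functions of $A$, so (11) is the coarea formula on the manifold of pairs consisting of a tensor and a critical configuration. By Sard's theorem, these critical points are almost surely nondegenerate.

Put $r_n=n^{-1/2}\log n$.

**Lemma 4.2.** *There is a constant $r_0>0$ such that, for high values and $r\le r_0$,*
$$\omega=e^{O(1+nr^3)},\qquad \Big\|T_0-\sum_ju_j(\bar x^j)^\otimes\Big\|=O(\sqrt n\,r^2). \tag{12}$$
*Furthermore,*
$$\int\operatorname{Av}[\omega;\ r>r_n,\ \text{admissible}]\prod_z\iota_\beta(du_z)\le\varepsilon_n. \tag{13}$$

*Proof.* For small $r$, the Gram matrix of all the jet functionals is $I+O(r)$ in operator norm, and $\det S_i=1-O(r^4)$. The real tensor $T_1=\sum_ju_j(\bar x^j)^\otimes$ lies in their span and has the prescribed jets up to $O(\sqrt n\,r^2)$. This proves the second estimate in (12). Since $(T_0,T_1)=\sum_j|u_j|^2$,
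$$\|T_0\|^2=2(T_0,T_1)-\|T_1\|^2+\|T_0-T_1\|^2=\sum_j|u_j|^2+O(nr^3).$$
The first estimate now follows from (10).

The proportion of configurations with $r\ge a$ is at most $Ce^{-cna^2}$, and $\iota_\beta$ has total mass at most $n^C$. If $r_0$ is small enough, the range $r_n<r\le r_0$ therefore contributes at most $\varepsilon_n$ to (13).

Suppose $r>r_0$. Under $\operatorname{Av}$ the $R_i$ are independent. By the Wishart formula, $R_i$ has density proportional to $(\det R_i)^{(n_i-k-1)/2}$ on a bounded set of fixed dimension. Integrating over a ball of radius $n^{-1/2}$ about $I$ shows that the normalizing factor is at most $n^C$.

Order the list so that $x^1,x^2$ attain $r$. Put $t_j=|u_j|/\sqrt n$ and
$$\psi_j=\log(\mu_j/\nu_j)+g_{t_j}(\nu_j)-2\Theta(t_j).$$
Since $n_i=d_in/d$,
$$\prod_i(\det R_i/\det S_i)^{n_i/2}=\prod_j\mu_j^{-n/2}.$$
Combine this with (6), (8), (9), (10), admissibility and Lemma 2.2. The integrand of (13), with respect to Lebesgue measure on the Gram matrices and the values, is then at most
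$$n^C\prod_j\mu_j^C\,\exp\Big(-\frac n2\sum_j\psi_j\Big). \tag{14}$$

Replacing $t_j$ by $\max(t_j,E)$ changes $\psi_j$ by $O(n^{-1}\log n)$, so we may assume $t_j\ge E$. Lemma 2.1 then gives $\psi_j\ge0$. We also have $\psi_j\ge\log\mu_j-C$.

By (7), $\mu_2\ge1+c$ and $\nu_2\le d-1$. If $\nu_2$ is close to $1$, then $\log(\mu_2/\nu_2)$ is bounded away from zero. Otherwise the strict inequality in Lemma 2.1 applies on a compact set. In both cases $\psi_2\ge c$. Thus (14) is at most $e^{-cn}$, and the domain of integration has volume at most $n^C$. $\square$

## 5. Hessians

We use the following case of [4, Corollaries 2.2 and 2.9]. Let $Y$ be a centered Gaussian real symmetric $N\times N$ matrix with $\mathbb EY^2=I$. Let $v^2$ be the operator norm of the covariance matrix of its entries. Then
$$\mathbb E\|Y\|\le2+Cv^{1/2}(\log N)^{3/4},\qquad \Big|\frac1N\mathbb E\operatorname{tr}\varphi(Y)-\int\varphi\,d\varrho\Big|\le Cv^2\|\varphi\|_{W^{6,1}}. \tag{15}$$
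The free model in [4] is semicircular here because $\mathbb EY^2=I$.

Define $\eta>0$ by $E\sqrt{d/(d-1)}=2+4\eta$. Let $z$ be a point of type $\beta$ in a configuration, and fix the phase $\theta$. Let $Y_z$ be the compression of $X_z/\sigma$ to
$$W=\bigoplus_iW_i,\qquad W_i=V_i^\perp\cap\mathbb F_\beta^{n_i}.$$
The subspace $W$ has bounded codimension in $z^\perp$. Grade $f$ by its degree in the variables of the spaces $V_i^\perp$. The graded components are independent. The jets involve only degrees $0$ and $1$, while $Y_z$ involves only degree $2$. So $Y_z$ is independent of the jets.

**Lemma 5.1.** *We have $\mathbb P(\|X_z\|>(2+\eta)\sigma)\le e^{-cn}$. If $\varphi$ is supported in a fixed interval and has bounded $C^6$ norm, then for $\xi\ge0$,*
$$\mathbb P\Big(\Big|\operatorname{tr}\varphi(Y_z)-\beta n\int\varphi\,d\varrho\Big|>\xi\Big)\le Ce^{-c\xi^2}.$$

*Proof.* Let $B$ be the matrix of $e^{-\mathrm i\theta}d^2f_z$ in an orthonormal basis of $W$ adapted to the blocks. Up to symmetry, its entries are orthogonal functionals of $A$. The variance $\mathbb E|B_{ab}|^2$ is $1$ between different blocks and $(1-1/d_i)(1+\delta_{ab})$ within block $i$.

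The operator $X=\sigma Y_z$ is $v\mapsto\overline{Bv}$, so $X^2=\bar BB$. On $W_i$, the operator $\mathbb EX^2$ is therefore the scalar
$$\sum_{i'\ne i}\dim W_{i'}+(1-1/d_i)(\dim W_i+1)=n-n_i/d_i+O(1)=\sigma^2+O(1),$$
with dimensions taken over $\mathbb F_\beta$. Also $\|X\|_{\rm HS}\le C\|A\|$.

Add an independent block diagonal Gaussian matrix $X'$, with GOE blocks and $\mathbb E X'^2=O(1)$, so that $\mathbb E(X+X')^2$ is exactly scalar. After normalization, (15) applies with $v=O(n^{-1/2})$.

By Jensen's inequality, removing $X'$ does not increase the expected norm. It changes the expected trace by $O(1)$: the linear Taylor term has mean zero, and the remainder is at most $C\,\mathbb E\|X'\|_{\rm HS}^2/\sigma^2$. The change of normalization is a factor $1+O(1/n)$, which also changes the trace by $O(1)$. Hence
$$\mathbb E\|Y_z\|\le2+o(1),\qquad \mathbb E\operatorname{tr}\varphi(Y_z)=\beta n\int\varphi\,d\varrho+O(1).$$
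The same argument applies with $z^\perp$ in place of $W$. Both $\|X_z\|$ and $\operatorname{tr}\varphi(Y_z)$ are $C$-Lipschitz functions of $A$, so Gaussian concentration completes the proof. $\square$

Call a high critical point *stable* if $\|X_z\|\le(2+2\eta)\sigma$. Then $H_z\succeq\eta\sigma I$. For a real point, the condition is the same on $P_1$ and $P_2$, since complexification replaces $X_z$ by $X_z\oplus(-X_z)$.

By Taylor's formula, there is a constant $\delta>0$ with the following property on $\mathcal B$. If $z$ is stable, it is the only critical point within distance $\delta$ of $z$ in $P_2$, and
$$|f(w)|\le|f(z)|-c\sqrt n\operatorname{dist}(z,w)^2\qquad\text{for }\operatorname{dist}(z,w)\le\delta. \tag{16}$$

**Lemma 5.2.** *For each high value $u$, there is a positive function $U_z$ of $Y_z$ with $\mathbb P(|\log U_z|>\xi)\le Ce^{-c\xi^2}$ such that the following hold on $\mathcal B$ when $J_z=(u,0)$.*

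(a) *If $z$ is a local maximum of $|f|$ on $P_\beta$, then $\det H_z\le C\Lambda_\beta(u)U_z$.*

(b) *If $z$ is stable, then $\det H_z\ge c\Lambda_\beta(u)U_z$.*

*Proof.* The number $\tau=|u|/\sigma$ is bounded and is at least $2+3\eta$. On $\mathcal B$ we have $\|Y_z\|\le C$. Choose $\varphi$ as in Lemma 5.1, equal to $\log(\tau-y)$ for $|y|\le2+2\eta$ and at least $\log(\tau-y)$ on $[-C,\tau)$. Put
$$U_z=\exp\big(\operatorname{tr}\varphi(Y_z)-\beta n\Phi(\tau)\big).$$
For (a), apply Fischer's determinant inequality to $W$ and its orthogonal complement, using $0\preceq H_z\preceq C\sigma I$. For (b), note that the Schur complement of the block on $W$ is at least $\eta\sigma I$. $\square$

Put $\Omega_1=P_1$, and let
$$\Omega_2=\{z\in P_2:|(z_i,z_i)|\le r_n\text{ for all }i\}$$
be the set of *nearly isotropic* points. It carries all but an $\varepsilon_n$ fraction of the volume of $P_2$. By (12), $\omega\asymp1$ for a configuration consisting of one point of $\Omega_\beta$.

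For such a point, let $\Pi$ be the orthogonal projection of $\mathcal T$ onto the span of the real and imaginary parts of its jet functionals. The law of $A$ given $J_z=(u,0)$ is the law of
$$A^\circ=A-\Pi A+T_0. \tag{17}$$

**Lemma 5.3.** *Let $z\in\Omega_\beta$ and let $u$ be high. Given $J_z=(u,0)$, the point $z$ is stable with probability at least $1-e^{-cn}$. If $|u|\le2E\sqrt n$, then $\mathcal B$ also has conditional probability at least $1-e^{-cn}$.*

*Proof.* By Anderson's inequality, $A-\Pi A$ lies in a symmetric convex set with at least the probability that $A$ does. By (12), the tensor $T_0$ contributes $O(\sqrt n\,r_n)=o(\sigma)$ to $X_z$, and $\|T_0\|\le2|u|$. Apply Lemma 5.1 and the definition of $C_0$. $\square$

## 6. Maximizers are real or nearly isotropic

Two points $z,w$ are *nearly orthogonal* if $|\langle z_i,w_i\rangle|\le r_n$ and $|\langle\bar z_i,w_i\rangle|\le r_n$ for all $i$. Below, a local maximum in $\Omega_\beta$ means a local maximum of $|f|$ on $P_\beta$ that lies in $\Omega_\beta$.

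**Lemma 6.1.** *Counted on the event $\mathcal B$, each of the following has expected number at most $\varepsilon_n$:*

(a) *high local maxima in $\Omega_\beta$ that are not stable;*

(b) *high local maxima $z\in P_2\setminus\Omega_2$ with $\operatorname{dist}(z,\bar z)\ge n^{-2}$;*

(c) *pairs of stable points $z,w\in\Omega_1\cup\Omega_2$, with $w\ne z,\bar z$, that are not nearly orthogonal.*

*Proof.* Part (a) follows from (11), Lemmas 5.2 and 5.3, and Cauchy–Schwarz.

In (b) and (c) we have $r>r_n$. By Lemma 5.2 and Cauchy–Schwarz, the conditional expectation in (11) is bounded. In view of Lemmas 4.1 and 4.2, it suffices to prove admissibility.

In (b), some slot $q$ has $1-|\langle z_q,\bar z_q\rangle|^2\ge cn^{-4}$. Hence $\det S_p\ge cn^{-4}$ for $p\ne q$.

In (c), both $z$ and $\bar z$ are stable, so $w$ is at distance at least $\delta$ from each. If $z$ and $w$ are real, the argument just given yields $\det S_p\ge c$ for some $p$.

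If $w\in\Omega_2$, then $\|\operatorname{Re}w_q\|^2\le(1+r_n)/2$ for every choice of phase. Suppose $z$ is real. Then $|\langle z_q,w_q\rangle|^2\le\frac12+o(1)$. The entries of $S_p$ joining $z$ to $w$ and to $\bar w$ have modulus at most $\frac12+o(1)$, and the entry joining $w$ to $\bar w$ is $o(1)$. Thus $S_p\succeq(1-2^{-1/2}-o(1))I$.

Suppose finally that $z,w\in\Omega_2$. Put $\rho_q=|\langle z_q,w_q\rangle|$ and $\rho_q'=|\langle\bar z_q,w_q\rangle|$. Choosing phases that make both inner products nonnegative, we get
$$\rho_q+\rho_q'=2(\operatorname{Re}z_q,\operatorname{Re}w_q)\le1+r_n.$$
Some slot has $\rho\le1-c$, and some slot has $\rho'\le1-c$. Choose two distinct slots $q_1,q_2$ that include these, and a third slot $p$. The off-diagonal absolute row sums of $S_p$ are at most
$$\rho_{q_1}\rho_{q_2}+\rho'_{q_1}\rho'_{q_2}+o(1).$$
Under the constraints $\rho+\rho'\le1$, the sum of these two products reaches $1$ only if both $\rho$'s or both $\rho'$'s equal $1$. By compactness, the row sums are at most $1-c$, so $\det S_p\ge c$. $\square$

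Let $\mathcal G$ be the event that $\mathcal B$ holds and none of the objects in Lemma 6.1 exists. Then $\mathbb P(\mathcal G)\ge1-\varepsilon_n$.

**Proposition 6.2.** *Let $\gamma\in\{1,2\}$. On $\mathcal G$, if $M_\gamma\ge L(s_0)$, then every maximizer of $|f|$ on $P_\gamma$ is stable and lies in $\Omega_1\cup\Omega_2$.*

*Proof.* Only a maximizer $z\in P_2$ with $\operatorname{dist}(z,\bar z)<n^{-2}$ needs attention. It lies within $Cn^{-2}$ of a real point $x$, and $|f(x)|\ge M_2-1/n$. Let $x'$ maximize $|f|$ on the connected component of $x$ in the semialgebraic set
$$\{y\in P_1:|f(y)|\ge M_2-1/n\}.$$
Then $x'$ is a high local maximum on $P_1$, so it is stable. By (16), the component does not meet the sphere of radius $\delta/2$ about $x'$. Hence $\operatorname{dist}(z,x')<\delta$. Since $|f(z)|\ge|f(x')|$, a second use of (16) gives $z=x'$. $\square$

## 7. Size of the real and complex spectral norms

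Put $F_\gamma(s)=\mathbb P(M_\gamma\le L(s))$. For $s\geq s_0$, formula (11) and Lemmas 2.2 and 5.2 show that the expected number, on $\mathcal B$, of local maxima in $\Omega_\beta$ above $L(s)$ is at most $C\lambda_\beta(s)$. Proposition 6.2 therefore gives
$$1-F_\gamma(s)\le C\sum_{\beta\le\gamma}\lambda_\beta(s)+\varepsilon_n\qquad(s\ge s_0). \tag{18}$$

For the other direction we apply the Kac–Rice formula to global maximizers, as in the formula for the density of a maximum in [2, Chapter 7]. The point is that conditioning on one critical point barely changes $f$ at its competitors.

**Lemma 7.1.** *Let $1\le\beta\le\gamma\le2$, $s_0\le s\le0$ and $\xi\ge0$. Let $\pi_{\beta\gamma}(s)$ be the probability that $M_\gamma\le L(s+2)$ and that all maximizers of $|f|$ on $P_\gamma$ lie in $\Omega_\beta$. Then*
$$\pi_{\beta\gamma}(s)\ge ce^{-\xi}\lambda_\beta(s)\big(F_\gamma(s)-Ce^{-c\xi^2}\big)-\varepsilon_n.$$

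*Proof.* Say that $z$ is *beaten* if some $w\in P_\gamma$ is nearly orthogonal to $z$ and satisfies $|f(w)|\ge|f(z)|$.

Fix $z\in\Omega_\beta$ and a value $u$ with $L(s+1)\le|u|\le L(s+2)$, and use the coupling (17). If $z$ is beaten for $A^\circ$, choose a witness $w$ measurably as a function of $A^\circ$. Then $w$ is independent of $\Pi A$.

The jets at $z$ of the tensors $w^\otimes$ and $\bar w^\otimes$ have norm $O(r_n^{d-1})$, and the jet functionals have Gram matrix $I+O(r_n)$. Given $A^\circ$, the variable $(\Pi A,w^\otimes)$ is thus a centered Gaussian with standard deviation $O(r_n^2)$. By (12), $(T_0,w^\otimes)=O(\sqrt n\,r_n^3)$. Except with probability $\varepsilon_n$, it follows that
$$M_\gamma(A)\ge|(A,w^\otimes)|>|u|-n^{-1/2}\ge L(s).$$
Hence
$$\mathbb P\big(z\text{ is not beaten}\mid J_z=(u,0)\big)\ge F_\gamma(s)-\varepsilon_n. \tag{19}$$

Let $Z$ count the stable unbeaten points $z\in\Omega_\beta$ with $L(s+1)\le|f(z)|\le L(s+2)$, and set $Z=0$ off $\mathcal B$. Apply (11), restricting to the event $U_z\ge e^{-\xi}$. By (19) and Lemmas 2.2, 5.2 and 5.3,
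$$\mathbb EZ\ge ce^{-\xi}\lambda_\beta(s)\big(F_\gamma(s)-Ce^{-c\xi^2}\big)-\varepsilon_n.$$

If $Z>0$, take a counted point $z$ at which $|f|$ is least. Every counted point other than $z$ and $\bar z$ forms with $z$ a pair as in Lemma 6.1(c). Therefore $\mathbb EZ\le2\,\mathbb P(Z>0)+\varepsilon_n$.

Finally, suppose that $\mathcal G$ holds and $z$ is counted. By Proposition 6.2, any maximizer on $P_\gamma$ is stable and lies in $\Omega_1\cup\Omega_2$. If it differed from $z$ and $\bar z$, it would be nearly orthogonal to $z$ and would beat it. Thus $\mathbb P(Z>0)\le\pi_{\beta\gamma}(s)+\varepsilon_n$. $\square$

**Theorem 7.2.** *Let $A$ be a standard Gaussian element of (1), with $d\ge3$ fixed. For every integer $K\geq1$ and every $s\ge s_0$,*
$$F_1(s)\le C_Ke^{-K\kappa(s_1-s)},\qquad F_2(s)\le C_Ke^{-K\kappa(s_*-s)}. \tag{20}$$
*Moreover,*
$$\|A\|_{\sigma,\mathbb R}=E\sqrt n-\frac{\log n}{2\kappa\sqrt n}+O_P(n^{-1/2}),\qquad \|A\|_{\sigma,\mathbb C}=E\sqrt n-\frac{\min(l,2)\log n}{4\kappa\sqrt n}+O_P(n^{-1/2}).$$
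*In particular, (3) holds.*

*Proof.* Suppose $\lambda:=\lambda_\gamma(s)\ge1$. Then $s\leq0$ and $\lambda\le n^2$. Apply Lemma 7.1 with $\beta=\gamma$ and $\xi=\frac12\log\lambda$. Since $\pi_{\gamma\gamma}(s)\le F_\gamma(s+2)$, we obtain
$$F_\gamma(s)\le C\lambda^{-1/2}F_\gamma(s+2)+Ce^{-c\log^2\lambda}.$$
We have $\lambda_\gamma(s+2)\asymp\lambda$, so $2K$ iterations give $F_\gamma(s)\le C_K\lambda^{-K}$. If $\lambda_\gamma$ falls below $1$ during the iteration, then $\lambda$ is bounded and this estimate is trivial. Together with $F_2\le F_1\le1$, this proves (20).

The two expansions follow from (18) and (20). Dividing them and using $\kappa E=\log m$ gives (3). $\square$

For $l=1$, the expansion of the real norm is due to Subag and Zeitouni [12].

## 8. Base field dependence

**Theorem 8.1.** *Let $A$ be a standard Gaussian element of (1), with $d\ge3$ fixed. As $n\to\infty$,*
$$\mathbb P\big(\|A\|_{\sigma,\mathbb R}=\|A\|_{\sigma,\mathbb C}\big)\asymp\begin{cases}n^{-1/4},&l=1,\\1,&l\ge2,\end{cases}\qquad \mathbb P\big(\|A\|_{\sigma,\mathbb R}<\|A\|_{\sigma,\mathbb C}\big)\asymp\begin{cases}1,&l\le2,\\n^{1-l/2},&l\ge3.\end{cases}$$

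*Proof.* Call the two events $\mathcal E_1$ and $\mathcal E_2$. We have $s_*=s_2$ for $l=1$ and $s_*=s_1$ for $l\ge2$. The assertion is therefore that
$$\mathbb P(\mathcal E_\beta)\asymp\lambda_\beta(s_*),\qquad\beta=1,2.$$

For the lower bound, use (18) to choose a constant $b$ with $F_2(s_*+b)\ge\frac12$. If all maximizers on $P_2$ lie in $\Omega_\beta$, then $\mathcal E_\beta$ holds. Lemma 7.1, with $\xi$ a large constant, gives
$$\mathbb P(\mathcal E_\beta)\ge\pi_{\beta2}(s_*+b)\ge c\lambda_\beta(s_*).$$

For the upper bound, suppose that $\mathcal E_\beta$ and $\mathcal G$ hold and that $M_2\ge L(s_0)$. By Proposition 6.2, some maximizer of $|f|$ on $P_2$ lies in $\Omega_\beta$. We bound the expected number of such maximizers.

Fix $z\in\Omega_\beta$. Restrict $A$ to real subspaces of the $V_i^\perp$ of dimensions $n_i-2d_i$, and call the result $A'$. It is a standard Gaussian tensor of the form (1), with $n$ replaced by $n-2d$. In the grading of Section 5 it has degree $d\ge3$, so it is independent of $(J_z,U_z)$. If $z$ is a maximizer, then $\|A'\|_{\sigma,\mathbb C}\le|f(z)|$. Formula (11) and Lemmas 2.2 and 5.2 now give
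$$\mathbb P(\mathcal E_\beta)\le F_2(s_0)+\varepsilon_n+C\int_{s_0}^\infty\lambda_\beta(s)\,\mathbb P\big(\|A'\|_{\sigma,\mathbb C}\le L(s)\big)\,ds.$$

By (20), the first term is smaller than any fixed power of $1/n$. For $s_0\le s\le s_*$, replacing $n$ by $n-2d$ shifts the scale $s$ by a bounded amount. So (20), applied to $A'$ with $K=3$, bounds the probability in the integrand by $Ce^{-3\kappa(s_*-s)}$ in this range. For $s>s_*$ we bound it by $1$. Since $\lambda_\beta(s)=\lambda_\beta(s_*)e^{\beta\kappa(s_*-s)}$ and $\beta\le2$, the integral is at most $C\lambda_\beta(s_*)$. $\square$
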